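# Two-Scan Solution of Distributed Linear Systems with Small Componentwise Backward Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spline interpolation of a massive time series leads to a banded linear system whose rows are spread over many machines. We ask how much each machine must send if the computed answer is to be exact for a small relative perturbation of every coefficient. Our tool is a floating-point format for subspaces that preserves all of their vectors to high relative accuracy in every coordinate.

For each fixed half-bandwidth w, we obtain a deterministic algorithm that solves every nonsingular banded system of order n in two map-only scans. Its componentwise backward error is O(u log n), where u is the machine epsilon, provided that exponents have O(log n) extra bits. Each split emits at most 4w² + 2w floating-point numbers and a bounded label. This count is asymptotically optimal for deterministic one-round protocols.

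For arbitrary consistent systems, with unrestricted local computation, a machine that shares m unknowns needs Θ(m³ + m² log(1/ε)) bits in one round to reach backward error ε ≤ 1/10. The upper bound has an additional term for exponents. The lower bound uses overdetermined systems and holds even with randomization.

## 1. INTRODUCTION

When simulation models are coupled through the time series that they exchange, the output of one model must often be interpolated onto the time grid of another. Haas and Sismanis [10] studied this task for cubic splines in MapReduce, where the expensive step is the solution of a very large tridiagonal system. The dominant costs are scans of the data and traffic between machines. Parallel cyclic reduction [12] needs logarithmically many scans, each followed by a shuffle. The stochastic gradient method of [10] exchanges only a few rows per split and needed about ten scans in the reported experiments, but its guarantee is asymptotic. That paper names wider bands and other sparse systems as further targets.

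The central difficulty for such systems is rounding. In exact arithmetic two scans suffice. Each machine eliminates its private unknowns and sends the resulting Schur complement, a driver solves for the shared unknowns, and the machines substitute back. For half-bandwidth w the message consists of 4w² + 2w numbers, as in the SPIKE algorithm [18]. The exact numbers can be as long as the split itself, however, and rounding them can leave an equation with relative residual 1, whatever the precision. A natural requirement is that every equation hold to high accuracy relative to its own terms. This is componentwise backward stability [17], and it is unaffected by the units in which the rows and unknowns are expressed.

Existing guarantees cover only parts of the problem. Sequential elimination is componentwise stable for several classes of tridiagonal matrices [11], and Bar-On and Leoncini [2] treat general tridiagonal systems by pivoting. Skeel's results for general matrices [21] need a scaling that depends on the solution, or hypotheses on conditioning. Among parallel methods, cyclic reduction has been analyzed under diagonal dominance [1], and orthogonal partitioned methods are stable normwise [24]. The parallel bidiagonal solver of [3] verifies backward stability after the fact. Demmel [7] documents the apparent trade-off between parallelism and stability. The communication bounds of [23] for linear systems concern exact solution and grow with the bit length of the input.

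In this paper we show that, for fixed bandwidth, componentwise stability needs no more floating-point numbers per message than the ordinary Schur complement (Theorem 4.1). We assume only that the matrix is nonsingular. A tridiagonal split, for example, sends six numbers and a short label. No deterministic one-round protocol can improve the leading constant (Theorem 5.1). For arbitrary consistent systems we give a protocol with a cubic term in the number of shared unknowns (Theorem 3.4), and we prove that this term is necessary (Theorem 5.2). To our knowledge, no earlier parallel solver in the literature has an a priori componentwise guarantee at fixed precision for all nonsingular tridiagonal systems.

Several ingredients have precedents. Propagating minors is the idea of the compound matrix method [16]. Storing a subspace as a label and a list of numbers is used for normwise stability in [14]. Lemma 3.1 is a consequence of a theorem of Rockafellar [20], and is a metric analogue of the description of tropical linear spaces by circuits [22]. The proof of Theorem 3.2 resembles iterated rounding [6].

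## 2. BACKGROUND

We first fix the model of computation, and then recall two facts about subspaces.

### 2.1 A Framework for Distributed Solvers

A *float* has a t-bit significand, t ≥ 2, and an integer exponent. Set u = 2^(1−t). Two reals that lie between the same adjacent floats differ by at most u times the magnitude of either. Rounding to nearest has relative error at most u/2. We leave exponents unrestricted for now and bound them later. Absolute values and inequalities of arrays are entrywise, and logarithms are to base 2.

The *backward error* of an approximate solution x̂ of Ax = b is

ω(x̂) = maxᵢ |b − Ax̂|ᵢ / (|A||x̂| + |b|)ᵢ,

with 0/0 = 0. It is the least ε for which x̂ solves a system whose coefficients differ from the given ones by relative amounts at most ε [17]. We adjoin −b to A as column 0 and set x₀ = 1, so that all equations become homogeneous.

In a *one-round protocol* the rows are divided among machines, each of which knows which of its unknowns are shared. Every machine sends one message to a driver and receives one reply. It then outputs the unknowns assigned to it, which include all those that occur only in its own rows. Such a protocol corresponds to two map-only jobs with a driver computation between them.

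### 2.2 Relations and Minors

A *relation* on a finite ordered set E is a subspace L of ℝ^E. Write L = ker M, where M has r independent rows. The *Plücker vector* of L consists of the maximal minors p(I) = det M[I], where I ranges over the r-element sets of columns. It is determined up to a nonzero factor. If r = 0 we set p(∅) = 1. We call I a *basis* of L if p(I) ≠ 0.

**Elimination.** Suppose that a matrix W with columns N ∪ E has independent rows, and that its columns in N are independent. Row operations turn those columns into an identity block above a zero block. Hence the projection of ker W onto ℝ^E has Plücker vector

q(I) = det W[N ∪ I],  (1)

with the columns of N listed first. Each vector of the projection extends uniquely to ker W. Both hypotheses on W hold as soon as one determinant in (1) is nonzero.

**Separation.** A nonzero vector of a subspace is *elementary* if its support is minimal. Rockafellar's theorem [20, Th. 22.6] states that if L is disjoint from a product B of nonempty intervals, then some elementary vector c of L^⊥ satisfies c·y > 0 for all y ∈ B.

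## 3. COMPUTING STABLE SOLUTIONS

A set of rows affects the rest of the system only through the relation that it imposes on the shared unknowns. We show how to round such a relation, and then build solvers from this operation.

### 3.1 Formulation as a Rounding Problem

Define the relative distance from a vector to a relation by

dist(x, L) = min{ θ ≥ 0 : |z − x| ≤ θ|x| for some z ∈ L }.

If L is the hyperplane of a single row a, then dist(x, L) ≤ θ implies |a·x| ≤ θ |a|·|x|. Relative errors compose in the usual way:

|z − x| ≤ θ|x| and |z′ − z| ≤ η|z| imply |z′ − x| ≤ ((1+θ)(1+η) − 1)|x|.  (2)

We want to replace L by a relation L′ with a short description, every vector of which is close to L. Rounding a Schur complement does not achieve this. Consider the rows 3x₁ − x₂ = 1 and x₂ − 3x₃ = 0, which give x₂ = 3x₁ − 1 and x₃ = x₁ − 1/3. If 1/3 is replaced by a float f, then x₁ = f gives x₃ = 0 and x₂ ≠ 0. The second row now has relative residual 1. It is enough, however, to preserve all of the minors.

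**LEMMA 3.1.** *Let L and L′ be relations on E of equal codimension, with Plücker vectors satisfying |p′ − p| ≤ η|p|. Then dist(z, L) ≤ η for every z ∈ L′.*

The bound involves neither the dimension nor a condition number.

*Proof.* We may assume r ≥ 1. Choose matrices M and M′ with maximal minors p and p′. For a set K of r − 1 columns, let c_K(j) be the determinant of M[K] with column j appended. Cofactor expansion shows that c_K lies in the row space L^⊥. Its entries are ±p(K ∪ {j}) outside K and zero on K. Define c′_K from M′ in the same way.

Every elementary vector c of L^⊥ is a multiple of some c_K. Indeed, the columns of M on which c vanishes have rank at most r − 1. If their rank were smaller, a two-dimensional subspace of L^⊥ would vanish on them, and it would contain a nonzero vector of smaller support. Take K to be a maximal independent set of these columns. Then c and c_K both span the line of vectors in L^⊥ that vanish on K.

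Now let z ∈ L′ and B = { y : |y − z| ≤ η|z| }. For each K we can write c′_K(j) = ρⱼ c_K(j) with |ρⱼ − 1| ≤ η. The vector y = (ρⱼzⱼ) lies in B, and c_K·y = c′_K·z = 0. Thus no elementary vector of L^⊥ is positive throughout B. By Rockafellar's theorem, L meets B. ∎

### 3.2 A Floating-Point Format for Relations

Rounding the minors one by one does not give a relation, because the rounded values need not be the minors of any matrix. There are also exponentially many of them. We need a format that avoids both problems.

Let L have codimension r in ℝ^m. A *summary* of L consists of at most r(m − r) floats and a label from a finite set that depends only on m. It must decode to a relation L′ of codimension r such that, for suitably scaled Plücker vectors,

|p′ − p| ≤ 2u|p|.  (3)

We also require that L and L′ have the same bases.

**THEOREM 3.2.** *For each m there is a finite list of semialgebraic decoding maps, defined over ℚ and independent of t, under which every relation in ℝ^m has a summary. For r ≤ 2, encoding and decoding need only rational operations, comparisons and rounding.*

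Note that r(m − r) is exactly the number of entries in the Schur complement. We begin the proof with the explicit cases, which are all that a tridiagonal system requires.

*Proof.* For r = 0 there is nothing to store. For r = 1, scale one entry of the row to 1 and round the others.

For r = 2, reduce two independent columns to (1, 0)ᵀ and (0, 1)ᵀ. Every column then has one of the forms

(αⱼ, 0)ᵀ or αⱼ(ξⱼ, 1)ᵀ,

with αⱼ ≠ 0 in the second form. The column (0, 1)ᵀ has α = 1 and ξ = 0. Sort the numbers ξⱼ. Round to nearest, and store, the m − 2 remaining numbers αⱼ and the at most m − 2 *gaps* between consecutive ξⱼ. The label records the two chosen columns, the forms and the order. The decoder rebuilds the ξⱼ as exact signed sums of the stored gaps.

Each minor is 0, ±αᵢαⱼ or αᵢαⱼ(ξᵢ − ξⱼ). Up to sign, ξᵢ − ξⱼ is a sum of nonnegative gaps, so it is reproduced with relative error at most u/2. Hence zero and nonzero minors are preserved, and every minor has relative error at most (1 + u/2)³ − 1 ≤ 2u.

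For general r we prove the following claim.

*Claim.* Let (X_a) be a semialgebraic family of subsets of ℝ^D, each of dimension at most d. There are finitely many partial semialgebraic maps Φ(a, c₁, …, c_d), with values in X_a, that have this property: whenever a closed box B meets X_a, some Φ(a, c) lies in B, where every cⱼ is an endpoint of a side of B.

We use induction on d. Take a cylindrical decomposition of the family into analytic cells, with the parameters a ordered first [5, 9]. This writes each X_a as a union of boundedly many connected analytic manifolds. Each manifold has a sample point that depends semialgebraically on a. Include these sample points among the maps Φ.

Let C be one of the manifolds that meets B. If C ⊂ B, its sample point works. This settles the case d = 0. Otherwise, since C is connected, some x ∈ C ∩ B is a limit of points of C ∖ B. Hence there is a coordinate i, nonconstant on C, for which xᵢ is an endpoint c of the ith side of B. The slice C ∩ {xᵢ = c} meets B. It has dimension less than d, because it is a level set of a nonconstant analytic function on a connected manifold. The slices by nonconstant coordinates form finitely many semialgebraic families with parameters (a, c). Applying the induction hypothesis to them proves the claim. The construction introduces no irrational constants.

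Now choose a basis I₀ of L and scale so that p(I₀) = 1. Let X be the set of all Plücker vectors with this normalization. It is parametrized by the r(m − r) entries outside the identity block, so its dimension is r(m − r). Let the side of B with index I be {p(I)} if p(I) is a float, and otherwise the interval between the two floats adjacent to p(I). The claim gives a point p′ ∈ X ∩ B that is specified by a choice of map and r(m − r) floats. It has the same support as p and satisfies |p′ − p| ≤ u|p|. ∎

To encode in the general case, compute B and try every map on every tuple of endpoints. For fixed m the number of trials is bounded.

### 3.3 The Rounded Elimination Algorithm

Let A be square of order n ≥ 2, and fix a sparsity pattern that contains its nonzero entries. A row *touches* the columns in its pattern. Arrange the rows as the leaves of a binary tree of height H, and identify each node with the set of rows below it.

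The *interface* E_v of a leaf consists of column 0 and the columns that it touches. The interface of an internal node consists of column 0 and the columns touched both inside and outside the node. We assume that |E_v| ≤ m for every v. If v has children 1 and 2, then the columns eliminated at v are

N_v = (E₁ ∪ E₂) ∖ E_v.

Each touched column is eliminated exactly once, at the lowest internal node that contains all rows touching it. The interface of the root is {0}.

**Upward sweep.** Each node receives a relation L′_v on E_v. At a leaf this is the exact hyperplane of the row. At an internal node, let M₁ and M₂ have independent rows and define L′₁ and L′₂, with minors p₁ and p₂. For a vector τ indexed by E₁, stack M₁ diag(τ) on top of M₂, padding with zero columns, to obtain a matrix W. The Laplace expansion of (1) is

q_τ(I) = Σ ± p₁(I₁) p₂(I₂) ∏_{j∈I₁} τⱼ,  (4)

where the sum runs over the partitions of N_v ∪ I into a basis I₁ of L′₁ and a basis I₂ of L′₂.

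Choose τ with entries in { 1 + ku/2^m : 0 ≤ k ≤ 2^m } so that every polynomial (4) that is not identically zero takes a nonzero value. Such a choice exists because the product of these polynomials has degree at most 2^m in each variable. Let L_v be the projection of ker W onto E_v. Compute a summary of L_v, and let L′_v be the relation to which it decodes.

**Downward sweep.** Start at the root with x̂₀ = 1. At an internal node v, the floats x̂ⱼ for j ∈ E_v are already known. Find the point z ∈ L_v that attains the distance from these values to L_v. This is a linear program of bounded size. Extend z to ker W, and define x̂ on N_v by rounding the new coordinates. All ties are broken lexicographically.

Arithmetic inside a node is exact. Only summaries and floats pass between nodes.

**THEOREM 3.3.** *Suppose that A is nonsingular. Then every step of the algorithm is well defined, and*

ω(x̂) ≤ (1 + u)^(3H) − 1.

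For a balanced tree the bound is about 3u log n, independently of m and of the conditioning of A. The computed relations may be far from the exact relations of their subtrees. The proof compares each one only with the computed relations of its children.

*Proof.* We first exclude breakdown. Since det A ≠ 0, there is a permutation π with a_{i,π(i)} ≠ 0 for all i. We claim that I_v = π(v) ∩ E_v is a basis of L′_v. At a leaf i this says that a_{i,π(i)} ≠ 0.

At an internal node, the sets I₁ and I₂ are disjoint and contained in N_v ∪ I_v. Conversely, let j ∈ N_v ∪ I_v. The row π⁻¹(j) lies in v, because all rows touching a column of N_v do. Say that it lies in child 1. We have j ∈ E₁ ∪ E₂. If j ∈ E₂, then both children touch j, so j ∈ E₁ in either case. Thus j ∈ I₁, and I₁, I₂ partition N_v ∪ I_v.

By induction, the expansion (4) of q_τ(I_v) has a nonzero term. Distinct terms carry distinct monomials in τ, so this polynomial is nonzero, and the chosen τ gives it a nonzero value. By Section 2.2, the relation L_v has Plücker vector q_τ, and its vectors extend uniquely to ker W. A summary preserves bases, so the claim follows. At the root I_v is empty, and hence L′_v = L_v = ℝ.

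We next show that, at a node of depth h,

1 + dist(x̂|E_v, L′_v) ≤ (1 + u)^(3h).  (5)

This holds at the root. Assume it at v, and set θ = (1 + u)^(3h)(1 + 2u) − 1. By (2), (3) and Lemma 3.1, the chosen point z satisfies |z − x̂| ≤ θ|x̂| on E_v. The same inequality holds on N_v, because θ ≥ u.

The restriction of z to E₂ lies in L′₂. Its restriction to E₁ lies in L′₁ after multiplication by diag(τ), which changes each entry by a relative amount at most u. Since (1 + 2u)(1 + u) ≤ (1 + u)³, inequality (5) holds for both children. At a leaf, (5) bounds the relative residual of the original row. ∎

### 3.4 Arbitrary Consistent Systems

If local computation is unrestricted, we can drop the tree, the bound on the interface and the assumption that A is square. Suppose that Ax = b is consistent, has n unknowns, and has integer entries of magnitude at most 2^R, where R ≥ 1. Floating-point input takes this form after scaling. Set S = ⌈(n+1)(R + log(n+1))⌉.

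**THEOREM 3.4.** *For 0 < ε < 1 there is a deterministic one-round protocol with ω(x̂) ≤ ε. A machine with m interface columns, namely its shared columns and column 0, sends and receives at most*

(m²/4)(log(1/ε) + log S) + O(m³) *and* m(log(1/ε) + log S + O(1))

*bits, respectively. The implied constants are absolute.*

The size of the system and the length of its entries enter only through log S.

*Proof.* Choose t = log(1/ε) + O(1) so that u ≤ ε/4. Every nonzero ratio of minors of the augmented matrix has magnitude between 2^(−S) and 2^S. Let F consist of 0 and the floats with magnitudes in that range. Then log|F| = t + log S + O(1).

Let L be the projection onto the interface of the solution space of a machine's homogeneous rows. Deleting dependent rows and dependent private columns does not change L. By (1), its Plücker vector, normalized at a basis I₀, therefore consists of ratios of minors.

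The machine sends I₀ and an index for the pattern of signs of the numbers p(I) − f, over all I and all f ∈ F. These numbers are values of at most 2^m|F| polynomials of degree at most m in d = r(m − r) variables. A set of s ≥ d polynomials of degree at most k in d ≥ 1 variables realizes at most (Cks/d)^d sign patterns, zeros included, where C is absolute [19]. For d = 0 there is a single pattern. Thus the message has at most d(log|F| + O(m)) + O(m) bits, and d ≤ m²/4.

For each possible message, fix one relation L′ that produces it. Corresponding coordinates of p and p′ are equal or lie between the same adjacent floats. Hence |p′ − p| ≤ u min(|p|, |p′|), and Lemma 3.1 applies in both directions.

The driver chooses values in F for the shared unknowns, with x̂₀ = 1, that are within distance (1 + u)² − 1 of every received relation L′. Such values exist. By Cramer's rule the system has a solution whose entries are zero or ratios of minors, and its rounding qualifies by (2) and Lemma 3.1.

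Each machine receives its interface values, which are within distance (1 + u)³ − 1 ≤ ε of its true relation L. It picks a nearest point of L, extends that point to an exact solution of its homogeneous rows, and rounds the private coordinates. The final vector is within relative distance ε of an exact solution of those rows. Every row therefore has relative residual at most ε. ∎

## 4. ROUNDED ELIMINATION IN MAPREDUCE

We now specialize Section 3.3 to banded matrices and account for the cost of its exact local arithmetic.

### 4.1 Two Map-Only Jobs

Let aᵢⱼ = 0 for |i − j| > w, where w ≥ 1. Divide the rows into P splits of at most s consecutive rows. Use a balanced tree inside each split and a balanced tree over the splits, so that the height is at most H = ⌈log s⌉ + ⌈log P⌉. At most 2w columns cross each end of an interval of rows, and so m = 4w + 1.

In the first job, each mapper runs the upward sweep on its split and emits the last summary. The driver runs both sweeps on the top of the tree and returns the interface values. In the second job, each mapper repeats its upward sweep, runs its downward sweep, and writes x̂ᵢ for each of its rows i.

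**THEOREM 4.1.** *Fix w. Let A be nonsingular, and let the entries of A and b be floats that are integer multiples of 2^(−R) with magnitude at most 2^R, where R ≥ t. The two jobs compute x̂ with ω(x̂) ≤ (1 + u)^(3H) − 1. Moreover:*

*(i) Each split sends at most 4w² + 2w floats and O(1) further bits, and receives at most 4w floats.*

*(ii) All floats fit in words of ℓ = t + log R + O(H) bits.*

*(iii) The total work is O(nℓ) operations on O(ℓ)-bit integers, and the parallel depth is O(Hℓ). For w = 1 these bounds improve to O(n) and O(H).*

*The implied constants depend only on w.*

The error bound is Theorem 3.3. Part (i) follows from r(m − r) ≤ ⌊m²/4⌋ = 4w² + 2w. We prove the other two parts next.

### 4.2 The Cost of a Local Step

Each step reads a bounded number of floats, among which we count u. Every decision that it makes is a first-order statement of bounded length about these floats. Every number that it rounds is the value of one of finitely many semialgebraic functions defined over ℚ. By quantifier elimination [5], carried out once for each w, decisions and comparisons reduce to finding the signs of fixed integer polynomials at floats.

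Such a sign costs O(1) operations, by the usual sparse summation technique [8]. The value is a sum of boundedly many terms μ2^e, where μ is an integer of O(t) bits. Add the terms exactly in decreasing order of e, starting afresh whenever the sum is zero. Stop if the sum is nonzero and the next exponent is smaller by more than Ct, for a sufficiently large constant C. The sum always has O(t) significant bits. When the process stops, it gives the correct sign and has relative error below 2^(−2t).

To prove (ii), suppose that the inputs of a step are multiples of 2^(−Q) with magnitude at most 2^Q, where Q ≥ t. A number to be rounded is a root of a nonzero polynomial whose coefficients are fixed integer polynomials in the inputs. By Cauchy's root bound, it is zero or has magnitude between 2^(−O(Q)) and 2^(O(Q)). The rounded outputs therefore satisfy the hypothesis on the inputs with Q replaced by C′Q. Any chain of dependent steps has length at most 2H, so exponents need log R + O(H) bits.

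To prove (iii), round each number by binary search over the floats. This takes O(ℓ) sign evaluations. There are O(n) steps, arranged in O(H) parallel stages.

When w = 1, every node has r ≤ 2. Indeed, r is the number of its rows minus the number of columns eliminated within it, and an interval of k rows eliminates at least k − 2 columns. The explicit format of Theorem 3.2 applies, and the linear programs can be solved by enumerating vertices. Every number to be rounded is then a quotient of two polynomial values. Approximating both and making O(1) comparisons rounds it in O(1) operations. ∎

### 4.3 Other Consequences

For cubic splines, the residual of the ith equation in [10] is the jump in the first derivative of the interpolant at the ith source tick. Theorem 4.1 bounds each jump by O(u log n) times the magnitudes of the terms in that equation. The bound holds for every spacing of the ticks, and it is not weakened by large values elsewhere in the series.

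If the summaries are retained, a change to one row that leaves A nonsingular can be absorbed in H upward steps. Any single x̂ᵢ can then be read in H downward steps. All answers between two updates belong to one vector satisfying Theorem 3.3. Errors do not accumulate over updates, because the summaries depend only on the current rows.

## 5. LOWER BOUNDS

We now examine how far the message lengths can be reduced. In Sections 5.1 and 5.2, local computation and the driver's replies are unrestricted.

### 5.1 Banded Systems

Consider three splits of w, N and w rows, where N ≥ 2w. As before, the owner of row i outputs x̂ᵢ.

**THEOREM 5.1.** *Suppose that a deterministic one-round protocol achieves backward error ε on all nonsingular systems of half-bandwidth w with these splits. Then for some input the middle split sends at least*

(4w² + 2w) log(1/ε) − O(1)

*bits as ε → 0. The constant depends on w and N. Entries with log(1/ε) + O(1) binary digits suffice.*

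On these inputs Theorem 4.1 uses (4w² + 2w) log(1/ε) + O(log log(1/ε)) bits. Its leading constant is therefore optimal.

*Proof.* In each middle row i, let x_{i+w} have coefficient 1. In the first 2w middle rows, treat the other coefficients and the right-hand sides as parameters. There are d = 2w(2w + 1) of them. Let the remaining middle rows say x_{i+w} = x_{i−w}.

The last 2w unknowns are then a fixed permutation of V⁻¹(β − Ux′). Here x′ lists the first 2w unknowns, V is unit lower triangular, U is upper triangular, and β is the vector of right-hand sides. Where U is nonsingular, uniqueness of the LU factorization shows that the parameters are smooth coordinates on an open set of affine maps.

Let y list the 2w unknowns of the outer splits. Let ξ list the first w and the last w unknowns of the middle split. For a dense open set of affine maps, the relation can be rewritten as ξ = Gy + g. This is a smooth change of coordinates. Hence there is a closed cube of parameters on which the map to (G, g) is bi-Lipschitz.

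Let the outer rows be y − φξ = c. Here φ is a power of two with ‖φG‖ ≤ 1/2 throughout the cube, and c is zero or a coordinate vector. These rows have half-bandwidth w. The resulting systems are nonsingular, with

y = (I − φG)⁻¹(c + φg).

They form a compact family, so backward error ε implies forward error O(ε) for small ε. Also, (G, g) is a Lipschitz function of the 2w + 1 exact vectors y.

If two parameter points produce the same message, then the outer splits give the same outputs for both, for every c. The points are therefore within distance Cε of each other. The cube contains Ω(ε^(−d)) points of a dyadic grid whose spacing is Θ(ε) and exceeds Cε. All of them need different messages. ∎

### 5.2 General Systems

A Schur complement has O(m²) entries, so the cubic term in Theorem 3.4 might appear to be an artifact of the counting argument. It is in fact necessary.

**THEOREM 5.2.** *Let ε ≤ 1/10. Suppose that a randomized one-round protocol achieves backward error ε, with probability at least 2/3, on every consistent system. Then some machine with m interface columns must send Ω(m³ + m² log(1/ε)) bits. This holds for two machines, O(m) unknowns, O(m²) rows and integer entries of O(m + log(1/ε)) bits.*

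For such inputs Theorem 3.4 gives O(m³ + m² log(1/ε)), so the two bounds match.

*Proof.* We use the augmented indexing bound [4, 15]. Alice holds K bits, and Bob holds an index together with all bits that precede it. If Bob can recover the indexed bit from one message with probability 2/3, then the message has Ω(K) bits, even with shared randomness. We let Bob simulate both the driver and the second machine.

Take shared unknowns s_l and s̄_l for 0 ≤ l < k, and vᵢ, v̄ᵢ and yᵢ for 1 ≤ i ≤ k. Thus m = 5k + 1. Alice holds k³ bits α_{ijl} and sets aᵢⱼ = Σ_l α_{ijl} 4^l. For each pair (i, j) she has the row

yⱼ = Σ_{l: α_{ijl}=0} 4^l s_l − Σ_{l: α_{ijl}=1} 4^l s̄_l + aᵢⱼ v̄ᵢ − Σ_{h≠i} a_{hj} v_h.  (6)

Bob's rows prescribe values s = σ, s̄ = 1 − σ, v = eᵢ and v̄ = 1 − eᵢ, for a binary vector σ and an index i. He also has rows y*ⱼ = yⱼ, with private unknowns y*ⱼ that he must output. The system is consistent, because under the prescribed values every row (6) for yⱼ reduces to

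yⱼ = Σ_l 4^l s_l − Σ_h a_{hj} v_h.

Consider any solution with backward error at most 1/10. Unknowns prescribed to be 0 are exactly 0, and those prescribed to be 1 lie in [9/11, 11/9]. Also, y*ⱼ has the same sign as yⱼ.

For Bob's index i, the nonzero terms on the right of (6) correspond to the positions where σ_l ≠ α_{ijl}. If there are none, then yⱼ = 0. Otherwise, let the term at the highest such position l have magnitude T ≥ (9/11)4^l. The other terms have total magnitude at most (11/27)4^l < T/2. If yⱼ were zero or opposite in sign to the leading term, the relative residual would be at least

(|yⱼ| + T/2) / (|yⱼ| + 3T/2) ≥ 1/3.

Hence yⱼ has the sign of the leading term.

Order Alice's bits so that, for each (i, j), higher positions come first. To recover α_{ijl}, Bob copies the known higher digits into σ, sets σ_l = 1, and sets the lower digits to 0. Then y*ⱼ > 0 if and only if α_{ijl} = 0. The message therefore has Ω(k³) bits.

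For the second term we may assume that ε ≤ 1/64. Set g = ⌊log(1/ε)⌋ − 5. Give Alice the rows yⱼ = Σᵢ aᵢⱼvᵢ, with arbitrary integers 2^g ≤ aᵢⱼ < 2^(g+1). Bob prescribes v = eᵢ and copies y as before. Three approximate equations lead from aᵢⱼ to y*ⱼ, so

|y*ⱼ − aᵢⱼ| ≤ ( ((1+ε)/(1−ε))³ − 1 ) aᵢⱼ ≤ 7ε·2^(g+1) < 1/2.

Bob can thus recover any of Alice's k²g bits, which requires Ω(k²g) bits of communication. The larger of the two bounds gives the theorem. ∎

### 5.3 Forward Error

Short messages cannot give an unconditional deterministic guarantee on forward error, even for bidiagonal systems and any number of rounds. Let α and β be binary vectors of length k. Give one machine the rows 2x₁ = α₁ and 2xᵢ − x_{i−1} = αᵢ for 2 ≤ i ≤ k. Give the other the rows x_{k+i} − 2x_{k+i−1} = −βᵢ for 1 ≤ i ≤ k, and x_{2k+1} = 8x_{2k}.

If β is the reversal of α, all unknowns lie in [0, 1]. Otherwise x_{2k} is a nonzero integer, so the largest unknown belongs to the second machine and has magnitude at least 8. An answer with ‖x̂ − x‖∞ ≤ ‖x‖∞/2 therefore lets that machine decide the equality of two k-bit strings. This needs Ω(k) bits deterministically [13].

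## 6. CONCLUSIONS

A linear relation can be rounded so that every vector in it moves by a small relative amount in each coordinate, using as many floats as a Schur complement and a finite label. Errors from successive roundings then add along an elimination tree. For fixed bandwidth, this gives a componentwise stable two-scan solver whose message length has the optimal leading constant among deterministic one-round protocols. For general consistent systems, it gives matching one-round bounds apart from the cost of exponents.

Our results are theoretical, and we report no experiments. The tridiagonal algorithm is explicit, but for w ≥ 2 the format relies on quantifier elimination and has very large constants. It would be useful to find explicit formats for small bandwidths, and to determine whether the local work can be made polynomial in w. We also do not know whether the cubic term is necessary for square nonsingular systems.
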